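# The Price of Explainability: Can an Optimal Two-Block ViT Be Too Narrow to Decode?

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoding the patch tokens of a vision transformer (ViT) is expected to highlight the classified object. Schaffer, Manor and Michaeli recently gave a toy task on which an optimal transformer can have either aligned or inverted maps, and left narrower embeddings and gradient-based explanations open. We show that a narrow model can lose both options. We construct a two-class task, a faint pattern in $N$ patches of independent Gaussian noise, that is solved optimally by a two-block transformer of width $O(\log N)$ with unrestricted tokenwise maps. Yet at polylogarithmic attention precision, every two-block model of width below $N/\mathrm{polylog}\,N$ is unexplainable in its penultimate layer, for all weights and all tokenwise probes. Width about $N$ restores both regimes. We also show that a method that observes activations and their gradients, but not the weights, needs $\Omega(N/\log^2N)$ passes to be aligned on every optimal classifier. This is nearly tight. If the background patches are independent and can be sampled, the $K$ classes are equally likely, and the object covers at most a fraction $\rho$ of the image, then $O(N)$ label queries give any classifier an alignment rate of at least its accuracy minus $K^{-(1-\rho)}$, up to any fixed slack.

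## 1 Introduction

A popular way to inspect a ViT is to apply its classification head to each patch token, in the spirit of Logit Lens (nostalgebraist, 2020). Schaffer et al. (2026) found that the resulting maps favor the object in some real models, the background in others, and neither in a few. They also proved that a one-block toy model of width $K+1$, where $K$ is the number of classes, can compute the same optimal logits with an aligned map or an inverted one.

In their example, then, explainability is optional but costs nothing. How far does this extend? If a model is large enough to classify optimally, is it also large enough to be explainable for some choice of weights?

In this paper, we show that it need not be. On a two-class task with a faint object, a two-block transformer of logarithmic width is optimal. However, with attention computed at polylogarithmic precision, no two-block model has an aligned or an inverted penultimate layer until its width is nearly linear in the number of patches $N$ (Theorem 1). This is the layer that Schaffer et al. decode in their experiments with such class-token models.

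Next, we consider methods that run the model forward and backward without reading its weights. Every such method that uses $o(N/\log^2N)$ passes does no better than chance, asymptotically, on some exactly optimal transformer (Theorem 2).

Finally, we show where this kind of obstruction ends. When the background consists of independent patches that can be sampled, $O(N)$ passes give an aligned map for every accurate classifier with sufficiently many equally likely classes (Theorem 3). The object must leave a constant fraction of the image uncovered, but its distribution and the network are arbitrary.

## 2 Related work

**Limits of explanation methods.** The closest result is Theorem 1 of Schaffer et al. (2026), which exhibits particular optimal weights in each regime. Our lower bound holds for all weights. It also covers trained probes, such as Tuned Lens (Belrose et al., 2023). Bilodeau et al. (2024) proved that complete and linear attribution methods can fail to reveal a model's counterfactual behavior. Theorem 2 concerns the object mask instead, and replaces these axioms by a budget of passes. Its network hides its gradients by rounding, a familiar device (Athalye et al., 2018).

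**Lower bounds for attention.** Communication arguments for one attention layer are due to Sanford et al. (2023) and Peng et al. (2024). Opazo (2026) counts communication in layers that broadcast a common message. Our Lemma 1 is a variant of known bounds for detecting a hidden biased coordinate (Shamir, 2014; Braverman et al., 2016). Such bounds control a few tokens at a time. The new difficulty is that alignment depends on all $N$ scores together, and these scores are dependent and unbounded.

**Guarantees for Shapley values.** Teneggi et al. (2023) relate Shapley attributions (Lundberg & Lee, 2017) to conditional independence tests, and Teneggi & Sulam (2024) test importance by betting. Zhou et al. (2022) use high accuracy to infer what attributions should highlight. We know of no earlier bound on the probability that the object outscores the background for an arbitrary classifier and object distribution.

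## 3 Explainability of narrow transformers

### 3.1 Definitions

An image $z$ has $N$ patches, a class $c$ and an object mask $\mathcal M$. A map gives patch $n$ a score $S_n$, and $S_{\rm obj}$ and $S_{\rm bg}$ are the mean scores inside and outside $\mathcal M$. The alignment rate is

$$\mathcal A=\Pr(S_{\rm obj}>S_{\rm bg})+\tfrac12\Pr(S_{\rm obj}=S_{\rm bg}).$$

This is the metric of Schaffer et al., except that we split ties so that a constant map is not counted as inverted. An empty or full mask counts as a tie. A map is *aligned* if $\mathcal A\ge2/3$, *inverted* if $\mathcal A<1/3$, and *unexplainable* otherwise.

Write $\varepsilon_n=1$ on the object and $\varepsilon_n=-1$ on the background, and let $a_n$ be $S_n$ minus the mean of all scores. Then

$$2\mathcal A-1=\mathbb E\,\operatorname{sgn}\sum_na_n\varepsilon_n.\tag{1}$$

Throughout, $C$ denotes absolute constants, and logarithms are natural unless a base is given.

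### 3.2 Setting

**The classification task.** Let $\delta=4\sqrt{\log N/N}$. In a *pattern task*, each class has a set of patterns $w\in\{\pm1\}^N$. We draw the class uniformly, then one of its patterns uniformly, and place each patch in the object independently with probability $1/2$. Given these choices, the patches are independent. A background patch has the standard normal density $\varphi$. An object patch at position $n$ has density

$$\bigl(1+2\delta w_n\operatorname{sgn}z\bigr)\varphi(z).$$

In the *Walsh task*, $N=2^p$ and positions are identified with their binary expansions. The classes are $c=\pm1$, and class $c$ has the $N$ patterns $c\chi_j$, where $\chi_j(n)=(-1)^{\langle j,n\rangle}$. The object is thus a faint grating of unknown frequency, and the class is its polarity.

**Proposition 1 (Optimal classifier).** *Let $x_n=\operatorname{sgn}z_n$, $T_j=\sum_n\chi_j(n)x_n$ and $\beta=\operatorname{artanh}\delta$. The posterior of the Walsh task is*

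$$\Pr(c\mid z)=\operatorname{softmax}_c\Bigl(\log\sum_je^{\beta cT_j}\Bigr),$$

*and its Bayes error is at most $2N^{-3}$.*

**The model.** Each patch is embedded in $\mathbb R^d$ by an arbitrary function of its value and position, and a class token is prepended. A block applies softmax attention, a residual connection and an arbitrary tokenwise map. There are at most $d$ heads, whose value dimensions sum to at most $d$. Queries, keys and values may be arbitrary functions of a token, so normalization layers are covered. A block is *pooling* if each head uses one fixed query for all tokens. Uniform attention is an example.

Attention is evaluated by online softmax (Milakov & Gimelshein, 2018). For each query, it scans the tokens in order and keeps each head's running maximum, normalizer and weighted sum as $b$-bit floating-point numbers. The lower bound uses only that this state has at most $3db$ bits.

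A *probe* computes $S_n$ as an arbitrary real function of $n$, the true class, and token $n$ in the penultimate layer. Patch decoding is the case where the probe is the model's own head.

### 3.3 The width needed for explainability

**Theorem 1 (One optimum, two widths).** *Consider the Walsh task with $N$ sufficiently large.*

1. *A two-block model with $d=\log_2N+2$ computes the posterior exactly in real arithmetic, and to within $1/N$ on every image with $b=O(\log^2N)$.*
2. *For every two-block model and every probe,*
$$\Bigl|\mathcal A-\frac12\Bigr|\le C\Bigl(\frac{Ldb\log^{10}N}{N}\Bigr)^{1/8},$$
*where $L=2$. The same bound holds for any depth $L\ge2$ if the first $L-2$ blocks are pooling.*
3. *With $d=N+\log_2N+2$, there are two-block models with the logits of item 1 whose own heads give $\mathcal A\ge1-1/N$ and $\mathcal A\le1/N$, respectively.*

The proof appears in App. A. In the narrow model, token $j$ tests frequency $j$, and the last block gathers the results. One token therefore discovers the pattern, which suffices for classification. An aligned map would require many tokens to know it.

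Two conclusions follow. First, the freedom to choose a regime does not extend to all optimal models. At $b=\Theta(\log^2N)$ it appears only at width $N$, up to logarithmic factors, which is exponentially more than classification needs. Second, no bound in terms of the number of classes can guarantee this freedom, since here $K=2$.

The mask in the Walsh task is scattered, and even a wide model recovers it only weakly. A similar separation holds for a contiguous mask that can be recovered exactly. It is stated for the expected score difference, the quantity in the theorem of Schaffer et al.

**Proposition 2 (Contiguous objects).** *Change the Walsh task so that the object is the first or the second half of the image, with equal probabilities. Then item 1 holds with $d=O(\log N)$. For the models of item 2 and all probes with values in $[-1,1]$,*

$$\bigl|\mathbb E[S_{\rm obj}-S_{\rm bg}]\bigr|\le C\sqrt{Ldb\log^6N/N}.$$

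*A two-block model of width $O(N)$ attains an expected difference of at least $2-1/N$ with such a probe.*

These results have a limited scope. They are asymptotic, the object is faint, and the constructions use unrestricted tokenwise maps. They also apply only before the last block. A further block could broadcast the pattern to all tokens and remove the obstruction.

## 4 Explainability beyond patch decoding

### 4.1 Methods that use few passes

A *pass* runs the network on an input chosen by the explanation method. It returns the logits, all activations and attention weights, the decoded patch scores, and the derivatives of the logits with respect to the input and all activations. The method knows the image and its true class. It may be adaptive, randomized and computationally unbounded, but it learns about the task's patterns and the weights only through passes.

This covers attention rollout, Grad-CAM, integrated gradients, SmoothGrad and sampled Shapley values. It excludes rules that read the weights, such as layer-wise relevance propagation.

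**Theorem 2 (Few passes do not suffice).** *Let $N$ be sufficiently large and $2\le K\le N$. For every method that makes at most $q\ge1$ passes, there are a $K$-class pattern task with Bayes error at most $1/N$, and a one-block model computing its posterior exactly, on which*

$$\mathcal A\le\frac12+C\log N\sqrt{q/N}.$$

The gradients of this model are uninformative by construction. The proof in App. B shows that adaptively chosen inputs cannot compensate.

### 4.2 An aligned map for every accurate classifier

We now allow any image distribution with the following properties:

- The $K$ classes are equally likely.
- The mask satisfies $1\le|\mathcal M|\le\rho N$ for some $\rho<1$.
- Given the class, the mask and the object's content, the background patches are independent with a fixed law $Q$.

Let $F$ be any classifier. For a set $J$ of patches, let $z^J$ be the image that agrees with $z$ on $J$ and has fresh samples from $Q$ elsewhere. For $\eta\in(0,1)$, define

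$$f(J)=\eta+(1-\eta)\Pr\bigl(F(z^J)=c\mid z,c\bigr).$$

Let $S_n$ be the Shapley value of $\log f$. That is, $S_n$ is the expected increase in $\log f$ when patch $n$ is added, with patches added in a uniformly random order.

**Theorem 3 (Linearly many passes suffice).** *Under these assumptions:*

1. *Given the class, mask and object, every fixed set $B$ of background patches satisfies $\mathbb E\exp\bigl(\sum_{n\in B}S_n\bigr)\le1$.*
2. *For every $\gamma\in(0,1)$, a method that samples from $Q$ and makes $O_{\gamma,\rho}(N)$ label queries to $F$ achieves*
$$\mathcal A\ge\Pr(F(z)=c)-K^{-(1-\rho)}-\gamma.$$

The proof is in App. C. Pattern tasks satisfy the assumptions with $\rho=0.6$, outside an event of probability $e^{-\Omega(N)}$. For sufficiently many classes, Theorem 2 is therefore tight up to a factor of $\log^2N$.

Theorem 3 also applies to the synthetic classifiers trained by Schaffer et al. Taking pixels as patches gives $\rho=0.16$. Each of those classifiers, including the inverted ones, thus has a map whose alignment rate is at least its accuracy minus $0.15$ for ten classes, or minus $0.09$ for twenty. For small objects $\mathcal A$ is a lenient test, since lowering the score of one random patch in a constant map already gives $\mathcal A\ge1-\rho$. Item 1 gives more: a fixed background region receives a total score above $\lambda$ with probability at most $e^{-\lambda}$.

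The independence assumption cannot simply be dropped.

**Proposition 3 (Dependent backgrounds).** *Let patches and classes lie in $\{0,1\}^r$, so that $K=2^r$. Draw the class uniformly and the mask uniformly among nonempty proper subsets. Independently, draw the object uniformly subject to its XOR being $c$, and the background uniformly subject to its XOR being $0$. Then the XOR of the image classifies perfectly, but every map has $|\mathcal A-\frac12|\le CK/\sqrt N$.*

## 5 Conclusion

We asked whether a model that can classify optimally can also afford to be explainable. For the penultimate layer of a finite-precision two-block transformer, the answer can be no, with an exponential gap in width. Methods that do not read the weights can likewise require nearly one pass per patch. With an independent, sampleable background and sufficiently many classes, a constant number of passes per patch suffices for every accurate classifier. Whether a width gap persists after many unrestricted attention blocks remains open.

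## A Details on the analysis of narrow transformers

We first derive the optimal classifier and the two constructions, and then prove the lower bound. Besides the inequalities of Hoeffding and Pinsker, we use two classical facts.

- **Dvoretzky et al. (1956).** The empirical distribution function of $k$ i.i.d. samples has expected uniform error at most $C/\sqrt k$.
- **Erdős (1945).** If $|a_1|,\dots,|a_h|\ge1$, their sum with independent uniform signs lies in any given closed interval of length $\lambda$ with probability at most $C(1+\lambda)/\sqrt h$.

**Notation.** In any pattern task, put $x_n=\operatorname{sgn}z_n$ (taking $x_n=1$ if $z_n=0$) and $u_n=w_nx_n$. The pairs $(u_n,\varepsilon_n)$ are i.i.d. and independent of $(c,w)$, with probabilities $(1+\delta u(1+\varepsilon))/4$. The magnitudes $|z_n|$ are independent of all these variables. Consequently,

$$\mathbb Eu_n=\mathbb E[u_n\varepsilon_n]=\delta,\qquad m_n:=\mathbb E[\varepsilon_n\mid u_n]=\frac{\delta(u_n-\delta)}{1-\delta^2}.\tag{2}$$

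### A.1 Proof of Proposition 1

Given $w$, the density of the image relative to pure noise is

$$\prod_n(1+\delta w_nx_n)=(1-\delta^2)^{N/2}e^{\beta\langle w,x\rangle}.$$

Summing over the patterns of each class gives the posterior. If $w'$ differs from $w$ in $D$ positions, Hoeffding's inequality gives

$$\Pr\bigl(\langle w',x\rangle\ge\langle w,x\rangle\mid w\bigr)\le e^{-D\delta^2/2}.\tag{3}$$

Any two of the $2N$ Walsh patterns differ in at least $N/2$ positions. The most likely pattern $\hat w$ is therefore wrong with probability at most $2N\cdot N^{-4}$, which also bounds the Bayes error. ∎

### A.2 The constructions (items 1 and 3 of Theorem 1)

**First block.** Embed patch $n$ as $(n,x_n,0)\in\mathbb R^{p+2}$ and the class token as $0$. Use one head, with logit $\langle j,n\rangle\log(4N)$ from token $j$ to token $n$ and with value $x_n$. Token $j$ receives in its last coordinate

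$$\frac1{Z_j}\sum_{i=0}^p(4N)^iD_i,\qquad D_i=\sum_{n:\langle j,n\rangle=i}x_n,\qquad Z_j=1+\sum_n(4N)^{\langle j,n\rangle}.$$

The normalizer $Z_j$ depends only on $j$. Since the $D_i$ are integers with $|D_i|\le N$, the numerator determines all of them. This is the usual encoding of a histogram in one number (Zaheer et al., 2017). The tokenwise map can thus compute $T_j=\sum_i(-1)^iD_i$. It outputs $(e^{\beta T_j},e^{-\beta T_j},1,1,0,\dots,0)$, and resets the class token to $0$.

**Second block and head.** Uniform attention averages coordinates 1 and 2 and adds the results to coordinates 3 and 4. The head takes the logarithms of the latter two. On the class token, these are the logits of Proposition 1 minus $\log(N+1)$.

**Precision.** Give half of the $b$ bits to the mantissa. The first attention output has error $N^{O(1)}2^{-b/2}$, and $Z_j\le2^{O(\log^2N)}$. For a suitable $b=O(\log^2N)$, multiplying by $Z_j$ and rounding recovers the numerator exactly. The second block adds nonnegative numbers, with relative error $N^{O(1)}2^{-b/2}$. This proves item 1.

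**The wide model.** Append $x_ne_n\in\mathbb R^N$ to the embedding, where $e_n$ is a basis vector. Add a uniform head to the first block that averages these coordinates. Every token then knows $x$, and hence $\hat w$. Write $e^{\hat w_nx_n}$ in coordinates 3 and 4 of patch $n$. The class logits are unchanged, and the head now gives $S_n=\hat w_nx_n$.

When $\hat w=w$, the sum in (1) is at least $\sum_nu_n\varepsilon_n-|\sum_n\varepsilon_n|$. By (2) and Hoeffding's inequality, the first term exceeds $\delta N/2$ and the second is below $\delta N/2$, except with probability $3N^{-2}$. Hence $\mathcal A\ge1-1/N$. Writing $e^{-\hat w_nx_n}$ instead gives $\mathcal A\le1/N$. ∎

### A.3 The lower bound (item 2 of Theorem 1)

We proceed in four steps. First, we show that a short conversation about the image cannot distinguish it from noise. Next, we deduce the same for any few tokens. We then show that no level set of the map is correlated with $u$. Finally, we bound the sign in (1).

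Put $\tau=Ldb\log^6N/N$. We may assume $\tau\le1$. A subscript $0$ refers to the *noise experiment*, in which $c$ and $w=c\chi_j$ are drawn as usual but the image is independent standard Gaussian noise.

**Step 1: short conversations.** Let $R$ be the least power of two that is at least $256\log^2N$. Divide the positions into $R$ consecutive groups of length $\ell=N/R$, each held by one party. The parties speak in a fixed order, possibly many times, and every message is public.

**Lemma 1.** *Suppose that, given $w$, the signs $x_n$ are independent and have means $\delta_rw_n$ in group $r$, for fixed $\delta_r\in[0,2\delta]$, with independent half-normal magnitudes $|z_n|$. Let $P_w$ and $P_0$ be the laws of an $s$-bit transcript $W$ under $w$ and under noise, where $s\ge1$. Then*

$$\mathbb E_w\,\mathrm{TV}(P_w,P_0)\le CR\sqrt{s/N}.$$

*Proof.* By convexity we may fix the magnitudes. In group $r$, represent $x_n$ as the sign of a variable $g_n\sim\mathcal N(\theta_rw_n,1)$, with $0\le\theta_r\le4\delta$. Apply the orthonormal Walsh transform to $g$ within each group, obtaining coordinates $G_{r,i}$. Under noise these are $N$ independent standard Gaussians.

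Under $w=c\chi_j$, only the coordinates $G_{r,i}$ with $i=j\bmod\ell$ are shifted. Their means are $\pm\mu_r$, where $\mu_r=\theta_r\sqrt\ell\le1/\sqrt{\log N}$. The likelihood ratio is $\prod_r\Lambda_r$, with $\Lambda_r=\exp(\pm\mu_rG_{r,i}-\mu_r^2/2)$.

The inputs that produce a given transcript form a product set across the groups. Under noise, the groups therefore remain independent given $W$, and

$$\mathrm{TV}(P_w,P_0)=\mathbb E_0\Bigl(1-\prod_r\mathbb E_0[\Lambda_r\mid W]\Bigr)_+\le\sum_r\mathbb E_0\bigl(1-\mathbb E_0[\Lambda_r\mid W]\bigr)_+.$$

Let $\Lambda'_r=\min(\Lambda_r,e^2)$. The Gaussian tail bound gives $1-\mathbb E_0\Lambda'_r\le\Pr_w(\Lambda_r>e^2)\le1/N$. Since $\Lambda'_r$ is a bounded function of $G_{r,i}$, Pinsker's inequality bounds the $r$th summand by

$$\frac1N+\mathbb E_0\bigl|\mathbb E_0[\Lambda'_r\mid W]-\mathbb E_0\Lambda'_r\bigr|\le\frac1N+e^2\sqrt{I_0(G_{r,i};W)}.$$

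Independence gives $\sum_{r,i}I_0(G_{r,i};W)\le H_0(W)\le s$. Averaging over the uniform index $i$ and applying Cauchy–Schwarz yields the bound $R/N+e^2\sqrt{Ns}/\ell$, as required. ∎

**Step 2: a few tokens look like noise.** Fix a set $I$ of at most $k$ positions. Let $Y_I$ consist of their patches and their penultimate tokens. We claim that

$$\mathbb E_w\,\mathrm{TV}\bigl(\mathrm{Law}_wY_I,\mathrm{Law}_0Y_I\bigr)\le C\sqrt{k\tau}.\tag{4}$$

Given $w$, the patches are independent. Replacing those in $I$ by noise costs at most $C\delta\sqrt k$ in total variation, by Pinsker's inequality. Their values are now independent of $w$, so we may fix them and make them known to all parties.

The parties simulate a pooling block with one scan, announcing the state at the end of each group. This takes at most $3Rdb$ bits. Everyone then knows the common attention output. Each party updates its own tokens, and all parties update the class token and the tokens in $I$.

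In block $L-1$, the parties perform one scan for each query in $I$. The full transcript determines $Y_I$ and has at most $3Rdb(L+k)$ bits. Lemma 1 and $R=O(\log^2N)$ give (4).

**Step 3: level sets of the map.** Define

$$\Delta=\sup_{t\in\mathbb R}\Bigl|\frac1N\sum_nu_n\mathbf 1[S_n\le t]\Bigr|.$$

In the noise experiment, condition on $z$ and $c$. This fixes the scores and leaves $j$ uniform. Orthogonality gives $\mathbb E_j(\sum_{n\in J}u_n)^2=|J|$ for each fixed set $J$.

Sort the positions by score, and consider the nonempty prefixes whose lengths are multiples of $\lceil N^{2/3}\rceil$. There are at most $N^{1/3}$ of them, so the largest absolute prefix sum among them has expectation at most $\sqrt{N^{1/3}\cdot N}=N^{2/3}$. Every other prefix is within $N^{2/3}$ terms of one of these or of the empty prefix. Hence $\mathbb E_0\Delta\le2N^{-1/3}$.

Now sample $k$ independent uniform positions, and let $\hat\Delta\in[0,1]$ be the same statistic on the sample. For every image, $\mathbb E|\hat\Delta-\Delta|\le C/\sqrt k$. To see this, apply the bound of Dvoretzky et al. once for each sign of $u_n$, replacing the scores of the other sign by $+\infty$.

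For a fixed sample and fixed $w$, the statistic $\hat\Delta$ is a function of $Y_I$. By (4),

$$\mathbb E\Delta\le\mathbb E_0\Delta+C/\sqrt k+C\sqrt{k\tau}.$$

Taking $k=\lceil\tau^{-1/2}\rceil$ and using $\tau\ge1/N$ gives

$$\mathbb E\Delta\le C\tau^{1/4}.\tag{5}$$

**Step 4: the sign.** Condition on $z$, $c$ and $w$. The numbers $a_n$ are now fixed. The signs $\varepsilon_n$ are independent, with the means $m_n$ of (2), and $|m_n|\le2\delta$. As in the analysis of threshold functions (Servedio, 2007), we treat the largest coefficients separately.

Let $h=\lceil N\tau^{1/4}\rceil$, and let $H$ contain the $h$ positions with the largest $|a_n|$. Replace the signs in $H$ by uniform ones, at a cost of $C\delta\sqrt h$ in total variation. If some $a_n$ in $H$ is zero, all coefficients outside $H$ vanish and the sum is now symmetric. Otherwise, rescale so that $|a_n|\ge1$ in $H$ and $|a_n|\le1$ outside it.

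Independently for each $n\notin H$, couple $\varepsilon_n$ with a uniform sign $\varepsilon'_n$ so that they differ with probability at most $\delta$. The sum becomes $X+D$, where $X$ uses only uniform signs and

$$D=\sum_{n\notin H}a_n(\varepsilon_n-\varepsilon'_n).$$

We have $\mathbb E\operatorname{sgn}X=0$, and the signs of $X$ and $X+D$ can differ only if $|X|\le|D|$. Conditioning on all signs outside $H$ and applying Erdős's bound shows that this has probability at most $C(1+\mathbb E|D|)/\sqrt h$.

The variance of $D$ is at most $4\delta N$. To bound its mean, note that the value of $a$ clipped to $[-1,1]$ is $1-\int_{-1}^1\mathbf 1[a\le t]\,dt$. Multiplying by $u_n$, summing over all positions and then removing $H$ gives

$$\Bigl|\sum_{n\notin H}a_nu_n\Bigr|\le3N\Delta+h.$$

By (2), $|\mathbb ED|\le2\delta(3N\Delta+h)+2\delta^2N$. Combining these bounds and averaging over $z,c,w$,

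$$|2\mathcal A-1|\le C\delta\sqrt h+C\,\frac{\delta N\,\mathbb E\Delta+\delta^2N+\sqrt{\delta N}+1}{\sqrt h}.$$

Each term in the numerator is $O(\delta h)$, by (5) and $h\ge N^{3/4}$. Therefore $|2\mathcal A-1|\le C\delta\sqrt h\le C\sqrt{\log N}\,\tau^{1/8}$, which is item 2. ∎

### A.4 Proof of Proposition 2

The posterior is now proportional to $\sum_{j,i}\exp(cT_{j,i}\operatorname{artanh}2\delta)$, where $T_{j,i}$ is the Walsh sum over half $i$. The construction of App. A.2 computes it with one value coordinate for each half.

For either fixed mask, Lemma 1 applies with $\delta_r\in\{0,2\delta\}$. Thus (4), with $k=1$, shows that the mean of each $S_n$ is within $C\sqrt\tau$ of its mean under noise, for both masks. It follows that

$$\bigl|\mathbb E[S_{\rm obj}-S_{\rm bg}]\bigr|=\frac2N\Bigl|\sum_n\mathbb E[\varepsilon_nS_n]\Bigr|\le C\sqrt\tau.$$

The wide model selects the half with the larger $\max_j|T_{j,i}|$, gives it score $1$, and gives the other half score $-1$. By Hoeffding's inequality and a union bound, this maximum exceeds $\delta N/2$ on the object and not on the background, except with probability $O(N^{-3})$. ∎

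## B Proof of Theorem 2

**Step 1: the model.** Give each class $i$ one pattern $w^i$. Embed patch $n$ as $(x_ne_n,0)\in\mathbb R^{N+K}$ and the class token as $0$. Use uniform attention with identity values. Its output projection writes the integers $\langle w^i,x\rangle$ in the last $K$ coordinates. The tokenwise map rounds these coordinates to the nearest integer, and the head multiplies them by $\beta$. By App. A.1, these are the optimal logits.

Only the output projection depends on the patterns, and all derivatives of the logits with respect to quantities before the rounding vanish. The result of a pass is therefore a fixed function of its input and of these $K$ integers.

**Step 2: what the method learns.** Draw the patterns independently and uniformly. Let $V$ contain $z$, $c$, the patterns of the other classes and the method's randomness. Since $w^c$ is uniform, $V$ is independent of $(u,\varepsilon)$.

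Condition on $V$. Then $w^c_n=x_nu_n$, so the answers for class $c$ form a function $W$ of $u$, and $W$ determines the map. Each answer has at most $N+1$ possible values, so $I(u;W)\le q\log(N+1)$.

We now use a standard strong data-processing argument (cf. Ahlswede & Gács, 1976). Let $U_n=(W,u_{<n})$, which is independent of $\varepsilon_n$ given $u_n$. Bounding relative entropy by $\chi^2$, and then using (2) and Pinsker's inequality,

$$I(\varepsilon_n;U_n)\le\mathbb E\bigl(\mathbb E[\varepsilon_n\mid U_n]\bigr)^2=\frac{\delta^2\,\mathbb E\bigl(\mathbb E[u_n\mid U_n]-\delta\bigr)^2}{(1-\delta^2)^2}\le4\delta^2I(u_n;U_n).$$

Since $\varepsilon_{<n}$ is obtained from $u_{<n}$ by independent noise, the chain rule gives

$$I(\varepsilon;W)\le\sum_nI(\varepsilon_n;U_n)\le4\delta^2I(u;W)\le4\delta^2q\log(N+1).$$

**Step 3: fixing the patterns.** A map independent of the mask has $\mathcal A=1/2$, by (1). By Pinsker's inequality, the mean of $\mathcal A$ over the patterns is thus at most $\frac12+\delta\sqrt{2q\log(N+1)}$.

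Except with probability $K^2e^{-N/8}$, every two patterns differ in at least $N/4$ positions. Some choice with this property therefore satisfies the claimed bound. By (3), its Bayes error is at most $KN^{-2}\le1/N$. ∎

## C Details on the aligned map

### C.1 Proof of Theorem 3

**Step 1: background patches make fair bets.** Condition on $c$, $\mathcal M$ and all patches outside $B$. Fix an order of the patches, and let $J_t$ contain the first $t$ of them. The ratio $f(J_t)/f(J_{t-1})$ depends only on patches in $J_t$.

If the $t$th patch lies in $B$, it has the same law as the fresh sample that it replaces. Integrating over that patch therefore gives the ratio mean $1$. Integrating over the patches of $B$ from last to first shows that the product of their ratios also has mean $1$.

The sum $\sum_{n\in B}S_n$ is the average, over orders, of the logarithm of this product. Jensen's inequality proves item 1.

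**Step 2: estimating the scores.** We combine inverse binomial sampling (van Opheusden et al., 2020) with subset sampling for Shapley values (Jia et al., 2019; Li & Yu, 2024).

One query and one coin toss simulate a trial with success probability $f(J)$. Let $T$ be the number of failures before the first success, and put $Y=-\sum_{i=1}^T1/i$. Then

$$\mathbb EY=-\sum_{i\ge1}\frac{(1-f(J))^i}{i}=\log f(J),\qquad\mathbb EY^2\le\frac{\pi^2}6\mathbb ET\le\frac2\eta,$$

and the expected number of queries is at most $1/\eta$.

Let $\omega_k=(k(N-k))^{-1/2}$ and $Z=\sum_{k=1}^{N-1}\omega_k\le\pi$. Draw $k$ with probability $\omega_k/Z$, draw a uniform set $J$ of size $k$, and form the vector $ZN\omega_kY\mathbf 1_J$. Let $\hat S$ be the average of $\nu$ independent copies.

Fix two patches $n,n'$ and a set $J$ of size $k-1$ that avoids both. In $\mathbb E[\hat S_n-\hat S_{n'}]$, the difference $\log f(J\cup\{n\})-\log f(J\cup\{n'\})$ has coefficient

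$$N\omega_k^2\Big/\binom Nk=\frac{(k-1)!\,(N-k-1)!}{(N-1)!}.$$

This is also its coefficient in $S_n-S_{n'}$. Hence $\langle v,\hat S\rangle$ is an unbiased estimate of $\langle v,S\rangle$ whenever the entries of $v$ sum to zero.

Take $B$ to be the whole background and $v=\mathbf 1_B-(|B|/N)\mathbf 1$, so that $\|v\|^2\le N/4$. For a uniform set $J$ of size $k$,

$$\mathbb E\langle v,\mathbf 1_J\rangle^2=\|v\|^2\frac{k(N-k)}{N(N-1)}.$$

For each image and mask, it follows that

$$\operatorname{Var}\langle v,\hat S\rangle\le\frac{2Z^2N\|v\|^2}{\nu\eta(N-1)}\le\frac{10N}{\nu\eta}.\tag{6}$$

**Step 3: the alignment rate.** Choose $\eta^{1-\rho}=\gamma/4$, $\kappa=\log(1+\gamma/4)$ and $\nu=\lceil40N/(\eta\kappa^2\gamma)\rceil$. By (6), the error $|\langle v,\hat S-S\rangle|$ exceeds $\kappa$ with probability at most $\gamma/4$. Stop the method after $4\nu/(\eta\gamma)=O_{\gamma,\rho}(N)$ queries. By Markov's inequality, this interrupts it with probability at most $\gamma/4$.

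Let $\alpha_c$ be the probability that $F$ outputs $c$ on pure background, and put $f_c=\eta+(1-\eta)\alpha_c$. On a correctly classified image, the scores telescope to $\sum_nS_n=\log(1/f_c)$.

The estimated object score fails to exceed the estimated background score exactly when $\langle v,\hat S\rangle\ge0$. If this happens on a correctly classified image with error at most $\kappa$, then

$$\sum_{n\in B}S_n\ge(1-\rho)\log(1/f_c)-\kappa.$$

By item 1, this event has probability at most $e^\kappa f_c^{1-\rho}\le\alpha_c^{1-\rho}+\gamma/2$ given $c$. Since $\sum_c\alpha_c=1$, concavity bounds the mean of $\alpha_c^{1-\rho}$ by $K^{-(1-\rho)}$. Adding the failure probabilities proves item 2. ∎

### C.2 Proof of Proposition 3

The class is a function of the image. We may therefore treat the scores as functions of $z$ alone, after fixing any randomness of the method.

Compare the task with the experiment in which $z$ and $\varepsilon$ are independent and uniform. On nonempty proper masks, the density of the task relative to this experiment is $(1-2^{1-N})^{-1}$ times

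$$K\,\mathbf 1\Bigl[\bigoplus_{n\notin\mathcal M}z_n=0\Bigr]=\sum_{y\in\{0,1\}^r}\ \prod_{n\in J_y}\varepsilon_n,\qquad J_y=\{n:\langle y,z_n\rangle\text{ is odd}\}.$$

The function $g(\varepsilon)=\operatorname{sgn}\sum_na_n\varepsilon_n$ vanishes on the two remaining masks. By (1),

$$2\mathcal A-1=(1-2^{1-N})^{-1}\sum_y\mathbb E_z\,\hat g(J_y),$$

where $\hat g$ denotes Fourier coefficients and $z$ is uniform.

Since $g$ is odd, $\hat g(\emptyset)=0$. Since $g$ is monotone in each coordinate, its discrete derivative in coordinate $n$ has constant sign. Hence $|\hat g(J)|\le|\hat g(\{n\})|$ for every $n\in J$, and Parseval's identity gives $|\hat g(J)|\le|J|^{-1/2}$. For $y\ne0$, the size of $J_y$ is binomial with parameters $N$ and $1/2$. Each of the $K-1$ remaining terms is thus at most $C/\sqrt N$ in absolute value. ∎
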